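# We Do Need to Verify Step by Step: The Computational Limits of Trajectory Bellman Residual Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome rewards are statistically almost as useful as per-step rewards. Trajectory Bellman Residual Minimization (TBRM) sees one number per off-policy trajectory, yet pays only for state-action coverage. We prove that, under the Learning with Errors assumption, no polynomial-time algorithm has this guarantee. This holds even with linear logits, known deterministic dynamics, a uniform behavior policy and exact rewards. With per-step rewards, the same class of problems is solved by stochastic gradient descent on a convex loss. More generally, when rewards are reported every $k$ steps, efficient learning is governed by the coverage of $k$-step segments: a sample size linear in this coefficient suffices, and the exponent cannot be lowered. Without KL regularization, the separation persists for online learners that choose one rollout per prompt.

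## 1 Introduction

A reasoning model can be trained with *process* rewards, which score each step, or *outcome* rewards, which score a whole response. Process rewards are far more expensive, so it matters whether they are ever needed.

Jia et al. (2025) showed that, statistically, they are not. Outcome rewards might seem to require data covering entire good trajectories, but their change-of-trajectory-measure lemma shows that covering individual state-action pairs is enough. They suggested that any remaining gap comes from the limitations of algorithms. Yuan et al. (2025) sharpened the lemma and used it to analyze TBRM, which treats the model's logits as $Q$-values and fits one Bellman residual per rollout. Chen et al. (2025) gave an online counterpart.

These guarantees assume that a nonconvex objective has been nearly optimized. That leaves open whether the algorithmic limitations can be overcome: *can an efficient algorithm use outcome rewards as well as it uses process rewards?* We show that it cannot, already when only a linear last layer is trained.

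### 1.1 Our Results

1. **Algorithm.** Suppose rewards are reported every $k$ steps, and let $C_k$ measure how well the data cover the optimal policy's $k$-step segments. One pass of gradient descent on a one-sided Bellman residual learns the optimal policy from $C_k\cdot\mathrm{poly}$ trajectories (Theorem 1). For process rewards, $C_1$ is ordinary state-action coverage.

2. **Off-policy lower bound.** Under Learning with Errors (LWE), no efficient learner succeeds in general with $C_k^{1-\alpha}\cdot\mathrm{poly}$ trajectories, for any $\alpha>0$ (Theorem 2, our main result). The hard instances satisfy the hypotheses of the TBRM theorem with polynomial parameters. For a uniform behavior policy, polynomial state-action coverage guarantees polynomial-time learning exactly when $k$ is bounded.

3. **Online lower bound.** In the unregularized problem, outcome rewards remain hard even for a learner that is given a covering policy and chooses its own rollout on each fresh prompt (Theorem 3). Offline process rewards suffice for the same class.

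In the worst case, therefore, efficient algorithms cannot obtain the improvement from trajectory coverage to state-action coverage without finer feedback.

## 2 Preliminaries

We recall the setting of Yuan et al. (2025), then define the feedback and the model of computation.

### 2.1 KL-Regularized Reinforcement Learning

We consider layered MDPs with horizon $H$, at most $A$ actions per state, a random prompt $s_1\sim\rho$, and deterministic transitions $(s,a)\mapsto s'$. Different action sequences may reach the same state. Put $R(s,a)=r(s,a)/\beta+\log\pi_{\rm ref}(a\mid s)$. For a trajectory $\tau$, let $R(\tau)$ be its total transformed reward and $\pi(\tau)$ the product of its action probabilities. The objective is $J_\beta(\pi)=\beta\,\mathbb E_\pi[R(\tau)-\log\pi(\tau)]$. Its optimum satisfies

$$Q^\star(s,a)=R(s,a)+V^\star(s'),\qquad V^\star(s)=\log\sum_a e^{Q^\star(s,a)},\qquad \pi^\star=e^{Q^\star-V^\star},$$

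with value zero after step $H$. Telescoping gives

$$R(\tau)=V^\star(s_1)+\log\pi^\star(\tau),\qquad J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star),\tag{1}$$

where KL is between trajectory laws. By $\beta=0$ we mean the unregularized problem, with $Q^\star(s,a)=r(s,a)+V^\star(s')$ and $V^\star=\max_aQ^\star$.

### 2.2 Autoregressive Function Approximation

The logits are $Q_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$, where $\phi(s,a)\in\mathbb R^d$ and $\|\phi\|_2\le1$. They induce $V_\theta$ and $\pi_\theta$ as above. The parameter set $\Theta$ lies in the Euclidean ball of radius $B$.

**Assumption 1 (Realizability).** $Q^\star=Q_{\theta^\star}$ for some $\theta^\star\in\Theta$.

### 2.3 Supervision and Coverage

Split $[H]$ into $M=\lceil H/k\rceil$ consecutive intervals $I_1,\dots,I_M$ of length $k\le H$, the last possibly shorter. Under *$k$-step supervision*, the learner receives $N$ i.i.d. trajectories from a behavior policy $\mu$, with the total reward on each interval. Process supervision is $k=1$ and outcome supervision is $k=H$.

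Let $\mathbb P_j^\pi$ be the law of $(s_h,a_h)_{h\in I_j}$ under $\pi$, and define

$$C_k(\pi)=1+\max_j\chi^2(\mathbb P^\pi_j\|\mathbb P^\mu_j),\qquad C_{\rm conc}=\sup_{\theta\in\Theta}C_1(\pi_\theta).$$

Yuan et al. prove the following for Markov $\mu$, bounded rewards, and logits and reference log-probabilities of size $O(1/\beta)$. Under Assumption 1 and outcome supervision, a minimizer of the TBRM loss over $\Theta$ has suboptimality $\widetilde O(\sqrt{H^3d\,C_{\rm conc}/N})$ with high probability.

### 2.4 Computational Model

An *efficient learner* runs in randomized polynomial time and outputs any policy that can be sampled in polynomial time. It knows the transitions, $\phi$, $\Theta$, $\mu$, $\pi_{\rm ref}$ and $\beta$. It may read real numbers to any precision, paying for the bits it reads. The security parameter $n$ is a large power of two, and $\mathrm{negl}(n)$ means $n^{-\omega(1)}$.

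**Assumption 2 (LWE).** For every fixed integer $c\ge6$ and $q=n^{c+2}$, there is an efficiently samplable distribution $\chi$ on $\{-n,\dots,n\}$ with the following property. For $z\sim\chi^n$, no polynomial-time algorithm distinguishes independent samples $(x,\langle x,z\rangle+e\bmod q)$, where $x$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$, from uniform samples with non-negligible advantage.

This is standard polynomial-modulus LWE with a short secret (Regev, 2009; Applebaum et al., 2009; Brakerski et al., 2013).

## 3 One-Sided Bellman Residual Minimization

Define the residual of segment $j$ by

$$f_{\theta,j}(\tau)=\sum_{h\in I_j}\big(Q_\theta(s_h,a_h)-R(s_h,a_h)-V_\theta(s_{h+1})\big).$$

TBRM takes $k=H$ and squares this quantity. The residual is concave in $\theta$, so the square of its negative part is convex. We keep that part, and replace the other by a penalty on the initial value.

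We allow each reported segment total of $R$ to be wrong by at most $\zeta$. Writing $\widehat f_{\theta,j}$ for the residual computed from the report, the loss is

$$\mathcal L(\theta;\tau)=V_\theta(s_1)+\lambda\sum_{j=1}^M\big(-\widehat f_{\theta,j}(\tau)-\zeta\big)_+^2.$$

> **Algorithm 1: One-Sided Bellman Residual Minimization**
>
> **Input:** trajectories $\tau_1,\dots,\tau_N$ with their reports, and a coverage bound $C\ge1$.
>
> 1. Set $\theta_1=0$, $\lambda=\sqrt{MCN/(16kHB^2)}$ and $\eta=1/(32\lambda kH)$.
> 2. For $t=1,\dots,N$, let $\theta_{t+1}$ be the projection of $\theta_t-\eta\nabla\mathcal L(\theta_t;\tau_t)$ onto the ball of radius $B$.
> 3. Return $\widehat\pi=\pi_{\bar\theta}$, where $\bar\theta=\frac1N\sum_{t\le N}\theta_t$.

**Comparison with related algorithms.** The loss is a penalized, segment-level form of approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2004). Related one-step objectives appear in Lee et al. (2021), Zhan et al. (2022) and Uehara et al. (2023). Its role here is to give a benchmark that our lower bound matches.

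### 3.1 Theoretical Analysis

The next two results are proved in Appendix B.

**Theorem 1.** *Let $\beta>0$ and let Assumption 1 hold. For every policy $\pi$ with $C_k(\pi)\le C$,*

$$\mathbb E\,\mathrm{KL}(\pi\|\widehat\pi)\le\mathrm{KL}(\pi\|\pi^\star)+\varepsilon_N,\qquad \varepsilon_N=12BH\sqrt{C/N}+2M\zeta.$$

*If $C_k(\pi^\star)\le C$, then $\mathbb E[J_\beta(\pi^\star)-J_\beta(\widehat\pi)]\le\beta(1+4BH)\,\varepsilon_N$.*

**Corollary 1.** *Let $\beta=0$, let Assumption 1 hold, and let $C_k(\pi^\star)\le C$. Suppose that rewards are deterministic on the support of $\mu$, and that at every state visited by $\mu$ the best action leads all others by at least $\mathsf{gap}$. Then Algorithm 1, applied to rescaled rewards with $N=\widetilde O(B^2H^2C/(\mathsf{gap}\cdot\varepsilon)^2)$, produces an optimal trajectory on a fresh prompt with probability at least $1-\varepsilon$.*

If states are full token prefixes, then $C_H=C_1$, and Algorithm 1 is an efficient substitute for TBRM. If trajectories merge, $C_H$ can be exponentially larger than $C_1$. This is where the change-of-trajectory-measure lemma helps, but that lemma needs both sides of the residual.

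## 4 Hard Instances for Efficient Algorithms

### 4.1 Main Results

In both theorems, only the prompt distribution and the rewards vary between instances. Expectations include the random instance.

**Theorem 2 (Off-policy learning).** *Let Assumption 2 hold. Fix $\alpha\in(0,1)$ and an efficiently computable integer $1\le m(n)\le n$. There is a distribution over instances with $H=m^2+m+1$, convex $\Theta$ and uniform $\mu=\pi_{\rm ref}$ such that:*

1. *Assumption 1 holds, rewards are deterministic, $|r(\tau)|\le1$, and $d,A,B,1/\beta,C_{\rm conc}\le n^{O(1/\alpha)}$.*
2. *$C_H(\pi^\star)\le\overline C$ for a number $\overline C\ge n^m$.*
3. *Every efficient learner given at most $\overline C^{\,1-\alpha}$ trajectories with exact outcome rewards satisfies, for all large $n$,*
$$\mathbb E[J_\beta(\pi^\star)-J_\beta(\widehat\pi)]\ge\beta n/2.$$

The proof is in Appendix D. The theorem has three consequences.

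**Outcome versus process rewards.** Take $m=n$. With polynomially many trajectories, exact TBRM reaches suboptimality $\beta/100$ from outcomes, and Algorithm 1 does so from process rewards. No efficient learner does so from outcomes. The separation does not depend on fine precision, since Algorithm 1 tolerates inverse-polynomial errors.

**The exponent of coverage.** Take $m$ to be a large constant. Any fixed polynomial in the parameters of part 1 is then at most $\overline C^{\,\alpha}$. Hence no efficient learner has sample complexity $C_H(\pi^\star)^{1-2\alpha}$ times such a polynomial.

**How often to verify.** For uniform $\mu$ we have $C_k\le A^{k-1}C_1$, so bounded $k$ gives polynomial time. If $k\to\infty$, choose $m\to\infty$ with $m^2+m+1\le k$ and pad the horizon with idle steps. The instance then lies inside one segment, and polynomial time is impossible.

**Theorem 3 (Online learning).** *Let Assumption 2 hold and let $\beta=0$. There is a distribution over instances with convex $\Theta$ and an efficiently samplable Markov policy $\mu$ such that:*

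1. *Assumption 1 holds and $d,A,B,H\le\mathrm{poly}(n)$.*
2. *On every prompt, the greedy policy of every $\theta\in\Theta$ has state-action occupancy at most $\mathrm{poly}(n)$ times that of $\mu$.*
3. *On the support of $\mu$, rewards are deterministic and $\mathsf{gap}\ge1$.*
4. *Every efficient learner that repeatedly receives a fresh prompt, chooses one trajectory and observes its total reward has expected suboptimality at least $1/2$, for all large $n$.*

The proof is in Appendix E. Corollary 1 solves these instances from offline process rewards. The restriction to one rollout matters: on this family, polynomially many chosen rollouts on a prompt reveal its optimal trajectory.

### 4.2 Overview of the Construction

**A guessing game.** A prompt has $m$ stages. Stage $i$ has a hidden label $u_i$, which is a rounded linear function of a secret key. It also has an encrypted table of costs, with $Y_{i,u_i}=0$ and $Y_{i,v}\ge1$ for $v\ne u_i$.

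In each of $N$ rounds, the player sees a fresh prompt, names $v_1,\dots,v_m$, and is told $\sum_iY_{i,v_i}$. It wins if it then names $u_1$ on a fresh prompt. Appendix C specifies the distributions and proves the following.

**Lemma 1 (Sums hide labels).** *Under Assumption 2, with $p=n^c$ and $\kappa=6n^4/p$, every polynomial-time player wins with probability at most $N\kappa^m+1/p+\mathrm{negl}(n)$.*

**Why sums are uninformative.** A single cost reveals whether a guess is right, which no reduction from LWE can know. We write correctness as the conjunction of two tests, either of which the reduction can evaluate alone. The true cost has the same first $n$ moments as a cost computed from one randomly chosen test. Wrong guesses at other stages supply enough noise to hide the remaining difference.

**Embedding the game.** A log-sum-exp of quadratics in the key can decrypt a cost, so the costs can be realized with linear logits. However, taking one of the decrypting actions adds its logit to the outcome, which would expose the key. We follow these actions with states that cancel this term, against a uniform policy in Theorem 2 and against every efficient learner in Theorem 3.

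## 5 Related Works

**Outcome and process supervision.** Jia et al. (2025), Yuan et al. (2025) and Ren and Xie (2026) study the statistical cost of outcome rewards under coverage. Exponential statistical barriers are known without good coverage (Chen et al., 2025; Mousavi-Hosseini and Erdogdu, 2026) and for non-additive outcomes (Ren and Xie, 2026). Our instances are additive and statistically easy. Wies et al. (2023) and Joshi et al. (2025) prove computational benefits of observing intermediate *tokens*. Here every state and action is observed, and only the division of the reward among steps is hidden.

**Computational complexity of RL.** Kane et al. (2022) and Liu et al. (2023) prove hardness with linear $Q^\star$ when no covering policy is supplied. Their results hold with per-step rewards, so they do not separate the two kinds of feedback. Foster et al. (2025) learn linear soft $Q^\star$ efficiently with resets and token-level coverage. Ke et al. (2026) give an efficient online algorithm for deterministic dynamics when every $Q^\pi$ is linear.

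**Techniques.** Expressing lattice decryption through degree-two polynomials goes back to Klivans and Sherstov (2009). Diakonikolas et al. (2022) use rejection sampling from LWE to produce hard label noise. The signed measure in Lemma A.1 is a stretched form of Špalek's (2008) dual polynomial for OR. Lemma A.3 adapts the hypercube constructions of Weisz et al. (2022) and Liu et al. (2023).

## 6 Comparison with Related Algorithms

The table summarizes the picture for linear logits.

| Method | Feedback | Coverage in the sample bound | Polynomial time |
|---|---|---|---|
| TBRM (Yuan et al., 2025) | outcome | $C_{\rm conc}$ | no, under LWE |
| Optimistic BRM (Chen et al., 2025) | outcome, online, $\beta=0$ | coverability | no, under LWE |
| Algorithm 1, $k=H$ | outcome | $C_H(\pi^\star)$ | yes |
| Algorithm 1, $k=1$ | process | $C_1(\pi^\star)$ | yes |

The negative entries apply to every algorithm with the stated guarantee, whatever its loss or output class.

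## 7 Conclusion

Under LWE, efficient off-policy learning needs coverage at the granularity of its feedback. Process rewards therefore have a computational value that statistical analysis does not detect.

The lower bounds are worst-case, and the suboptimality they force is inverse-polynomial once rewards are normalized. Our behavior policies cover the whole model class, as the TBRM theorem requires, but not every Markov policy. Theorem 1 needs nearly exact rewards, and Theorem 3 is proved only without regularization.

# Appendix

## A Technical Tools

Write $\delta_0$ for the unit mass at zero and $*$ for convolution.

**Lemma A.1 (Hiding a zero).** *Let $P\ge5$ be an integer. There are nonnegative measures $\sigma_+,\sigma_-$ and a probability measure $\nu$ on $\{1,\dots,8Pn^3\}$, computable in time $\mathrm{poly}(n,P)$, with the following properties. The mass of $\sigma_+$ is $\varepsilon_0\le5/P$, the mass of $\sigma_-$ is $1+\varepsilon_0$, and $\sigma=\delta_0+\sigma_+-\sigma_-$ satisfies $\|\sigma*\nu\|_1\le2^{1-n}$.*

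*Proof.* On the $n+2$ nodes $\{0,1\}\cup\{Pj^2:1\le j\le n\}$, take $\sigma(t)\propto1/\prod_{t'\ne t}(t-t')$, normalized so that $\sigma(0)=1$. This is a divided difference, so it annihilates polynomials of degree at most $n$. Direct calculation gives $\sigma(1)<0$ and

$$|\sigma(Pj^2)|=\frac1{Pj^2-1}\cdot\frac{2\,n!^2}{(n-j)!\,(n+j)!}\le\frac2{Pj^2-1}.$$

These bounds sum to at most $5/P$. Let $\sigma_\pm$ be the positive and negative parts of $\sigma-\delta_0$. The claims about mass follow because $\sigma$ sums to zero. In particular $\|\sigma\|_1\le4$.

Let $T=Pn^2$. Let $\nu$ be the law of one plus a sum of $n+1$ independent uniform variables on $\{0,\dots,4T-1\}$. The generating polynomial of $\sigma$ has degree $T$ and equals $(1-X)^{n+1}g(X)$ for a polynomial $g$. Division by $1-X$ takes partial sums of coefficients, which multiplies their $\ell_1$ norm by at most $T$. So $\|g\|_1\le4T^{n+1}$. The generating polynomial of $\sigma*\nu$ is

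$$X\,g(X)\Big(\frac{1-X^{4T}}{4T}\Big)^{n+1},$$

whose coefficients have $\ell_1$ norm at most $4\cdot2^{-n-1}$. ∎

**Lemma A.2 (Exact softmax interpolation).** *Let $\Omega\subset\mathbb Z^2$ be finite, $L\ge12$, and $\Psi:\Omega\to[e^{-L/3},e^{L/3}]$. There are weights $w_o\in[\Psi(o)/2,\,3\Psi(o)/2]$ such that*

$$\sum_{o\in\Omega}w_o\,e^{-L\|\omega-o\|^2}=\Psi(\omega)\qquad\text{for all }\omega\in\Omega.$$

*Their logarithms are computable from $\Psi$ in time polynomial in $|\Omega|$, $L$ and the number of bits requested.*

*Proof.* Substitute $w_o=\Psi(o)w'_o$. The system becomes $(I+G)w'=\mathbf 1$, where $G$ has zero diagonal and $G_{\omega o}=e^{-L\|\omega-o\|^2}\Psi(o)/\Psi(\omega)$ otherwise. Its row sums are at most $5e^{-L}e^{2L/3}<1/3$. The Neumann series converges geometrically and gives $\|w'-\mathbf 1\|_\infty\le1/2$. ∎

**Lemma A.3 (A value that cannot be collected).** *There is an explicit decision tree of depth at most $n^2(n+1)$, with at most $n+1$ actions per node, in which each root-to-leaf path determines $n^2$ strings in $\{0,1\}^n$. Its action values $U(s,a)$ are explicit polynomials of degree at most four in $y^\star\in\{0,1\}^n$, with polynomially bounded coefficients. For every $y^\star$ of weight $n/2$:*

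1. *The largest action value at the root is $1$.*
2. *If all strings of a path have Hamming distance at least $n/4$ from $y^\star$, then $U(s,a)=\max_{a'}U(s',a')$ at every step but the last, and the last value lies in $[0,2e^{-n/32}]$.*

*Proof.* Let $\psi(x)=1-x+x^2/2$. For $1\le t\le n^2+1$, put $\iota_t=(n^2+t)/(6n^3)$ and $G_t(j)=\psi(\iota_tj/n)$. Since $-(\log\psi)'(x)\in[1-x^2,1]$, on $[0,n]$ we have

$$\iota_t(1-\iota_t^2)/n\le-(\log G_t)'\le\iota_t/n.$$

Also $\iota_{t+1}^3\le1/(8n^3)\le\iota_{t+1}-\iota_t$. Thus each $G_t$ decreases, and the smallest decay rate of $\log G_{t+1}$ is at least the largest decay rate of $\log G_t$. For $j\ge0$ and arguments in $[0,n]$, this gives

$$G_t(i)\,G_{t+1}(i'+j)\le G_t(i+j)\,G_{t+1}(i').\tag{2}$$

A node records a round $t\le n^2$, a string $y$, a set $F\subseteq[n]$ and a multiplier $\varrho$. The root is $(1,0^n,\emptyset,1/G_1(n/2))$. Let $S=\{i:y_i\ne y_i^\star\}$. There are two kinds of action.

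- *Add $i\notin F$.* This replaces $F$ by $F'=F\cup\{i\}$ and has value $\varrho\,G_t(|F'\cup S|)\,G_{t+1}(|F'\setminus S|)$.
- *Close the round*, allowed when $|F|\ge n/4$. This has value $\varrho\,G_t(|F|)\,G_{t+1}(|F\triangle S|)$. It flips $y$ on $F$, multiplies $\varrho$ by $G_t(|F|)$, empties $F$ and starts the next round. Closing round $n^2$ ends the path.

The strings of a path are those at the starts of its rounds. Each set size above is affine in $y^\star$, which gives the degree bound.

If $|S|\ge n/4$, the largest value at a node is

$$\varrho\,G_t(|F\cup S|)\,G_{t+1}(|F\setminus S|).$$

Adding an element of $S\setminus F$ attains it. If there is none, closing is allowed and attains it. Other additions give less by monotonicity, and closing gives no more by (2) with $j=|S\setminus F|$. This formula yields part 1 and the equalities in part 2.

Finally, $\varrho\le2$ at the root, and each round multiplies it by at most $G_t(n/4)\le e^{-1/(32n)}$. ∎

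## B Proof of Theorem 1

**Change of measure.** Telescoping and (1) give

$$\sum_jf_{\theta,j}(\tau)=V_\theta(s_1)-V^\star(s_1)+\log\frac{\pi_\theta(\tau)}{\pi^\star(\tau)}.$$

Taking expectations under $\pi$,

$$\mathrm{KL}(\pi\|\pi_\theta)-\mathrm{KL}(\pi\|\pi^\star)=\mathbb E[V_\theta(s_1)-V^\star(s_1)]-\sum_j\mathbb E_\pi f_{\theta,j}.$$

Let $g_j=(-\widehat f_{\theta,j}-\zeta)_+$ and $S(\theta;\tau)=\lambda\sum_jg_j^2$. The function $(-f_{\theta,j}-2\zeta)_+$ depends only on segment $j$ and is at most $g_j$. By Cauchy–Schwarz,

$$-\mathbb E_\pi f_{\theta,j}\le2\zeta+\sqrt{C\,\mathbb E_\mu g_j^2}\le2\zeta+\frac\lambda2\mathbb E_\mu g_j^2+\frac C{2\lambda}.$$

Therefore

$$\mathrm{KL}(\pi\|\pi_\theta)-\mathrm{KL}(\pi\|\pi^\star)\le\mathbb E_\mu\big[V_\theta(s_1)-V^\star(s_1)+\tfrac12S(\theta;\tau)\big]+\frac{MC}{2\lambda}+2M\zeta.\tag{3}$$

**Optimization.** The loss is convex and $\mathcal L(\theta^\star;\tau)=V^\star(s_1)$. We have $\|\nabla V_\theta\|\le1$, $\|\nabla f_{\theta,j}\|\le2|I_j|$ and $\sum_j|I_j|^2\le kH$. Hence

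$$\|\nabla\mathcal L\|^2\le2+32\lambda kH\,S=2+S/\eta.$$

The usual inequality for projected gradient descent gives

$$\sum_t\big[\mathcal L(\theta_t;\tau_t)-\mathcal L(\theta^\star;\tau_t)\big]\le\frac{B^2}{2\eta}+\eta N+\frac12\sum_tS(\theta_t;\tau_t).$$

Move the last term to the left, take expectations, and apply (3) to each $\theta_t$. Since $\mathrm{KL}(\pi\|\pi_\theta)$ is convex in $\theta$ and $\eta\le MC/(2\lambda)$,

$$\mathbb E\,\mathrm{KL}(\pi\|\widehat\pi)-\mathrm{KL}(\pi\|\pi^\star)\le\frac{16\lambda kHB^2}N+\frac{MC}\lambda+2M\zeta=8B\sqrt{\frac{kHMC}N}+2M\zeta.$$

The first claim follows from $kM\le2H$.

**Bounding the suboptimality.** For $b\ge0$ and $0<x\le e^b$,

$$x\log x-x+1\le(1+b)(x-1-\log x),$$

as one checks by comparing derivatives on each side of $x=1$. Apply this to $x=\widehat\pi(\tau)/\pi^\star(\tau)\le e^{4BH}$ and average under $\pi^\star$. We get $\mathrm{KL}(\widehat\pi\|\pi^\star)\le(1+4BH)\,\mathrm{KL}(\pi^\star\|\widehat\pi)$, and (1) completes the proof. ∎

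**Proof of Corollary 1.** Put $\beta'=\mathsf{gap}/\log(10AH/\varepsilon)$, and consider the regularized MDP whose optimal logits are $Q^\star/\beta'$. At states visited by $\mu$, their log-sum-exp exceeds their maximum by at most $\varepsilon/(10H)$. So $r/\beta'$ reports its segment rewards with error $\zeta\le k\varepsilon/(10H)$. Also, the KL divergence from the deterministic policy $\pi^\star$ to the regularized optimum is at most $\varepsilon/10$.

Theorem 1, with comparator $\pi^\star$ and radius $B/\beta'$, now gives $\mathbb E\,\mathrm{KL}(\pi^\star\|\widehat\pi)\le\varepsilon$. This bounds the probability of leaving the optimal trajectory, since $1-x\le-\log x$. ∎

## C The Guessing Game

### C.1 Construction

Put

$$p=n^c,\qquad\Delta=n^2,\qquad q=\Delta p,\qquad\Lambda=n^3-1,\qquad\mathcal X=\{0,\dots,q(1-n^{-3})-1\}.$$

Guesses lie in $\mathcal V=\{-n^2p,\dots,n^2p\}$, and $K=|\mathcal V|$. Draw independent keys $z,z'\sim\chi^n$ once. Given the keys, all stages of all prompts are independent.

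**Labels.** For one stage, draw $x$ uniformly from $\mathcal X^n$ and $e\sim\chi$. Over the integers, write

$$\langle x,z\rangle+e=\Delta u+b,\qquad0\le b<\Delta.$$

The pair $(x,b)$ is public, and the label is $u\in\mathcal V$.

Define $x^+=x+\Delta\lfloor x/(\Delta\Lambda)\rfloor$ coordinatewise. This maps $\mathcal X$ injectively into $\{0,\dots,q-1\}$, and

$$\langle x^+,z\rangle+e=\Delta u^++b,\qquad\text{where }u^+=u+\langle\lfloor x/(\Delta\Lambda)\rfloor,z\rangle.$$

Removing the floors changes the last inner product by at most $\|z\|_1\le n^2$. Since $\langle x,z\rangle=\Delta u+b-e$, it follows that

$$|u^+-(1+1/\Lambda)u|\le2n^2.\tag{4}$$

**Tests.** A guess $v$ passes *Test 1* if $v\equiv u\pmod p$. It passes *Test 2* if $u^+-(1+1/\Lambda)v$ is within $2n^2$ of a multiple of $p$.

A guess passes both tests exactly when $v=u$. One direction is (4). For the other, let $v=u+jp$ with $1\le|j|\le2n^2$. Then $n^3\le|j|p/\Lambda\le p/2$. By (4), the distance in Test 2 is at least $n^3-2n^2>2n^2$.

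**Costs.** Apply Lemma A.1 with $P=p/n^4$. Independently for each $v$, draw

$$Y_v\sim\begin{cases}\delta_0&\text{if both tests pass},\\[2pt] \tfrac12\sigma_-+\tfrac{1-\varepsilon_0}2\,\nu&\text{if exactly one passes},\\[2pt] \sigma_++(1-\varepsilon_0)\,\nu&\text{if neither passes}.\end{cases}$$

Call a cost *noisy* if it was drawn from the $\nu$ component. We have $Y_u=0$ and $1\le Y_v<p$ for $v\ne u$.

For every $v$, the stage also publishes a ciphertext

$$(x'_v,b'_v),\qquad b'_v=\langle x'_v,z'\rangle+e'_v+\Delta Y_v\bmod q,$$

with $x'_v$ uniform in $\{0,\dots,q-1\}^n$ and $e'_v\sim\chi$.

### C.2 Proof of Lemma 1

We change the game in four steps.

**Step 1: make winning easier.** Let the player win immediately if none of the $m$ costs it selects in some round is noisy. Let its final guess win whenever it passes Test 1.

**Step 2: remove the ciphertexts.** Replace them by uniform pairs. The key $z'$ is used nowhere else, and a reduction can sample $z$ and the rest of the game. By Assumption 2, the winning probability changes negligibly. The selected costs can now be drawn after the player has guessed.

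**Step 3: use one test per stage.** Draw each selected cost as follows instead. Choose one of the two tests uniformly. Return $0$ if it passes, and otherwise draw from $\sigma_++(1-\varepsilon_0)\nu$.

This changes the law only when exactly one test passes. In that case the cost is still noisy with probability $(1-\varepsilon_0)/2$. Its law given that it is not noisy changes from $\sigma_-/(1+\varepsilon_0)$ to $(\delta_0+\sigma_+)/(1+\varepsilon_0)$, a difference of $\sigma/(1+\varepsilon_0)$.

Condition on the key, the stages, the guesses and the set of noisy costs, which has the same law in both games. If this set is empty, the player wins in both. Otherwise the sum contains an independent $\nu$ term. Replacing the other terms one at a time, Lemma A.1 bounds the total variation between the two sums by $m2^{-n}$. Over all rounds, the change is at most $Nm2^{-n}$.

**Step 4: remove the remaining key.** The game can now be run from LWE samples $(\tilde x,\tilde b)$ with secret $z$. Choose each stage's test in advance, and use Test 1 for the final prompt.

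- For Test 1, draw samples until $\tilde x\in\mathcal X^n$, and set $x=\tilde x$. Then $\tilde b=\Delta(u\bmod p)+b$.
- For Test 2, draw samples until $\tilde x=x^+$ for some $x\in\mathcal X^n$. Then $\tilde b=\Delta(u^+\bmod p)+b$.

Each draw is accepted with probability $(1-n^{-3})^n\ge1/2$. In either case, $(x,b)$ has the correct law, and the residue modulo $p$ determines the chosen test for every guess.

By Assumption 2, we may replace the samples by uniform ones. Each residue is then uniform and independent of everything the player has seen when it guesses. Given that view, each selected cost fails to be noisy independently, with probability at most

$$\varepsilon_0+(4n^2+1)/p\le\kappa.$$

The final guess passes with probability $1/p$. So the player wins with probability at most $N\kappa^m+1/p$. ∎

### C.3 Linear Features

For a stage and a guess $v$, define $\omega=(\omega_1,\omega_2)$ by

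$$\omega_1=\langle x,z\rangle-b,\qquad\omega_2=b'_v-\langle x'_v,z'\rangle.$$

Both are affine in the keys with public coefficients. At the true keys, they lie in $\mathcal Z=\{-2n^2q,\dots,2n^2q\}$ and satisfy

$$|\omega_1-\Delta u|\le n,\qquad\mathrm{Dec}(\omega_2)=Y_v,\tag{5}$$

where $\mathrm{Dec}(j)\in\{0,\dots,p-1\}$ is the integer nearest to $j/\Delta$, reduced modulo $p$.

Call $o\in\mathcal Z^2$ *far from $v$* if $|o_1-\Delta v|>3\Delta/4$. By (5), $\omega$ is far from $v$ exactly when $v\ne u$.

Any quadratic in the keys is linear in $\theta^\star=(1,z,z')(1,z,z')^\top$, with its coefficients as features. We use the convex set

$$\Theta=\{\theta\succeq0:\ \theta_{00}=1,\ \theta_{jj}\le n^2\text{ for }1\le j\le2n\}.$$

Every $\theta\in\Theta$ is the moment matrix of a real random key whose coordinates have mean at most $n$ in absolute value. Its logits are expectations over that key. If $\bar\omega$ is the mean of $\omega$, then $\mathbb E\|\omega-o\|^2\ge\|\bar\omega-o\|^2$. Moreover $|\bar\omega_1|\le n^2q$, so some $v\in\mathcal V$ has $|\bar\omega_1-\Delta v|\le\Delta/2$.

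All coefficients below are polynomially bounded. Rescaling features and parameters therefore gives $\|\phi\|\le1$ with polynomial $B$.

## D Proof of Theorem 2

**Parameters.** Take $c=\lceil7/\alpha\rceil$, $A=K|\mathcal Z|^2$ and $A_0=(K-1)|\mathcal Z|^2$. Let $\gamma$ be the least integer for which

$$\xi:=Ke^{-\gamma}\le\frac{e^{-n}A^{-H}}{7m|\mathcal Z|^2}.$$

Put $\Gamma=\gamma|\mathcal Z|^2$, $L=3\Gamma p$ and $W=1+2Lm|\mathcal Z|^2$. These are all $n^{O(c)}$. For $o\in\mathcal Z^2$, define

$$\ell_v(o_1)=\gamma(o_1-\Delta v)^2+\log\sum_{v'\in\mathcal V}e^{-\gamma(o_1-\Delta v')^2}\in[0,\Gamma],$$

$$\Phi_v(o)=\max\big\{\xi,\ 2\xi-\ell_v(o_1)+\Gamma\,\mathrm{Dec}(o_2)\,\mathbf 1\{o\text{ far from }v\}\big\}.$$

By (5), $\ell_u(\omega_1)\le\xi$. For $v\ne u$, we have $\Gamma Y_v\ge\ell_v(\omega_1)$. So at the true keys the second term attains the maximum, and

$$\ell_v(\omega_1)+\Phi_v(\omega)=2\xi+\Gamma Y_v.\tag{6}$$

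**The MDP.** By *probes for $\Psi$* we mean one action for each $o\in\mathcal Z^2$, with logit $\log w_o-L\|\omega-o\|^2$ and weights from Lemma A.2. The weights do not depend on the keys. At the true keys, the exponentials of these logits sum to $\Psi(\omega)$.

Every state contains the prompt and the time. The first step has one action, with logit $0$. It is followed by $m$ blocks of $m+1$ steps, one per stage. All trajectories on a prompt meet at the start of each block. A block has four kinds of state.

- *The guess state* has actions $v\in\mathcal V$, with logits $-\gamma(\omega_1-\Delta v)^2$.
- *The entry state* after $v$ has $A_0$ exits with logit $-\log A_0$, and probes for $e^{\Phi_v}-1$.
- *A debt state* follows $v$ and probes $o^1,\dots,o^t$, where $1\le t<m$. Let $D(\omega)=L\sum_{j\le t}\|\omega-o^j\|^2$. The state has $A_0$ exits with logit $D(\omega)-W-\log A_0$, and probes for $1-e^{D-W}$.
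- *Idle states* have one action, with logit $0$. All exits lead to a common chain of idle states that runs to the end of the block.

Both kinds of target lie in $[e^{-L/3},e^{L/3}]$, and every logit is quadratic in the keys. The action counts divide $A$, so a common vocabulary can be obtained by replicating actions and subtracting the log-multiplicity from their logits.

Define $R(s,a)=Q_{\theta^\star}(s,a)-V_{\theta^\star}(s')$. Backward induction gives Assumption 1. Let $\mu=\pi_{\rm ref}$ be uniform and $r=\beta(R-\log\mu)$, with $\beta=n^{-O(c)}$ small enough that $|r(\tau)|\le1$ and $B\le1/\beta$.

**Outcomes.** At the true keys, an entry state has value $\Phi_v(\omega)$ and a debt state has value $0$. Consider a block in which the trajectory eventually exits. If it probed first, the term $D(\omega)$ in the exit logit cancels the quadratic terms of all its probes. By (6), the block's log-probability under $\pi^\star$ is $-\Gamma Y_v$ plus a quantity computable without the keys.

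By (1), if every block exits, then

$$R(\tau)=(\text{a public function of }\tau)-\Gamma\sum_{i=1}^mY_{i,v_i}.\tag{7}$$

This identity is exact. Under $\mu$, each opportunity to probe is taken with probability $1/K$. So (7) fails with probability at most $mK^{-m}\le\kappa^m$.

**Coverage.** Fix $\theta\in\Theta$ and a prompt. Up to a common constant, the guess logits are $-\gamma(\bar\omega_1-\Delta v)^2$. Except with probability $\xi$, the policy $\pi_\theta$ therefore picks $v$ with $|\bar\omega_1-\Delta v|\le3\Delta/4-1$.

At the resulting entry state, the exponentiated exit logits sum to $1$. Each probe $o$ has exponentiated logit at most $6\xi$:

- If $o$ is not far from $v$, then $\Phi_v(o)\le2\xi$, so $w_o\le6\xi$.
- If $o$ is far from $v$, then $\|\bar\omega-o\|\ge1$, which gives the bound $\frac32e^{L/3-L}\le6\xi$.

Hence $\pi_\theta$ ever probes with probability at most $7m\xi|\mathcal Z|^2\le A^{-H}$.

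Every trajectory has $\mu$-probability at least $A^{-H}$ given the prompt. So probes, and actions at debt states, have density ratio at most $1$. Guesses have ratio at most $K$, exits from entry states at most $2K$, and idle actions at most $2$. Thus $C_{\rm conc}\le2K$.

Likewise, a trajectory containing a probe has ratio at most $1$. A trajectory without probes has probability at most $A_0^{-m}$ under $\pi^\star$, and exactly $(KA)^{-m}$ under $\mu$. Therefore

$$C_H(\pi^\star)\le(KA/A_0)^m\le(3n^2p)^m=:\overline C.$$

**Reduction.** Given a learner, a player proceeds as follows. In each round it samples a trajectory from $\mu$, names that trajectory's guesses, and uses (7) to supply the outcome to any requested precision. On the final prompt it returns the first guess of $\widehat\pi$.

For $N\le\overline C^{\,1-\alpha}$, we have $N\kappa^m\le(18n^6p^{-\alpha})^m\le18/n$. By Lemma 1, the true learner's first guess is correct with probability at most

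$$2N\kappa^m+1/p+\mathrm{negl}(n)=o(1).$$

Under $\pi^\star$, the first guess is wrong with probability at most $\xi\le e^{-n}$. Data processing gives

$$\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi^\star)\ge(1-o(1))\,n-\log2\ge n/2,$$

and (1) completes the proof. ∎

## E Proof of Theorem 3

**The MDP.** Take $c=6$ and $m=n$. Draw a third secret $y^\star\in\{0,1\}^n$ uniformly among strings of weight $n/2$. Put $\Gamma=|\mathcal Z|^2$, $L=\Gamma p$, $W=2L|\mathcal Z|^2$, and

$$\ell_v(o_1)=(o_1-\Delta v)^2-\min_{v'\in\mathcal V}(o_1-\Delta v')^2\le\Gamma-1.$$

As before, one idle step is followed by $m$ blocks, and trajectories meet at the start of each block. Blocks now have length $3+n^2(n+1)$.

- At the guess state, action $v$ has value $-(\omega_1-\Delta v)^2$.
- The entry state after $v$ has one exit, of value $0$, which leads to the idle chain. For each $o\in\mathcal Z^2$ far from $v$, it has a probe of value
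$$\Gamma\,\mathrm{Dec}(o_2)-\ell_v(o_1)-D,\qquad D=L\|\omega-o\|^2.$$
- A probe leads to a copy of the tree in Lemma A.3, with action values $(W-D)\,U(s,a)$. Its leaves lead to the idle chain.

All values have degree at most two in $(z,z')$ and at most four in $y^\star$, so they are linear in polynomially many monomials. The parameter set is the product of the set in Appendix C.3 with a ball for the additional monomials, which occur only in the trees.

Define mean rewards by $r(s,a)=Q_{\theta^\star}(s,a)-\max_{a'}Q_{\theta^\star}(s',a')$. The realized reward is an unbiased random rounding of $r(s,a)$ to an adjacent integer, with integer means left unchanged. This gives part 1.

**Coverage and gap.** Let $\mu$ guess uniformly and always exit. A greedy policy picks $v$ with $|\bar\omega_1-\Delta v|\le\Delta/2$. Every probe then has $\|\bar\omega-o\|\ge1$, and so has value at most $\Gamma(p-1)-L<0$. The greedy policy exits, and its density ratio is at most $K$. This gives part 2.

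At the true keys, the guess $u$ leads by at least $1$. At an entry state, every probe $o\ne\omega$ has value at most $-1$. The probe $o=\omega$ exists exactly when $v\ne u$, and then has value $\Gamma Y_v-\ell_v(\omega_1)\ge1$. So in both cases the entry state has value $\Gamma Y_v-\ell_v(\omega_1)$ and gap at least $1$. All mean rewards on the support of $\mu$ are integers. This gives part 3.

**Outcomes.** Since $V^\star(s_1)=0$, the mean outcome is the sum of the advantages $Q^\star-V^\star$ along the trajectory. A guess followed by an exit contributes $-\Gamma Y_v$. A guess followed by a probe contributes $-\Gamma Y_v-D$ plus a public integer.

Call a trajectory *regular* if all strings on its tree paths have distance at least $n/4$ from $y^\star$. We have $0\le D\le W$. By Lemma A.3, the advantages along each tree path of a regular trajectory telescope to $-(W-D)$ plus a remainder in $[0,2We^{-n/32}]$. This cancels $D$.

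The remainder is the mean reward of the last tree action, and all other mean rewards on the trajectory are integers. So, except with negligible probability over the rounding, a regular trajectory has outcome

$$(\text{a public function of }\tau)-\Gamma\sum_{i=1}^mY_{i,v_i}.\tag{8}$$

**Reduction.** Every trajectory makes one guess per stage. A player can therefore answer all the learner's rollouts using (8).

In this simulation the transcript is independent of $y^\star$. By Hoeffding's inequality and $\binom n{n/2}\ge2^n/(n+1)$, any given string is within distance $n/4$ of $y^\star$ with probability at most $(n+1)e^{-n/8}$. Hence all of the polynomially many rollouts are regular, except with negligible probability.

Coupling the simulation with the real interaction until the first irregular rollout or rounding discrepancy shows that the two are negligibly far apart. Since $m=n$, Lemma 1 shows that the learned policy's first guess is correct with probability at most $1/p+\mathrm{negl}(n)$. A wrong guess has advantage at most $-1$, and all advantages are nonpositive. The expected suboptimality is therefore at least $1-o(1)$, which gives part 4. ∎
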